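# A Short Proof of the Characterization of Box-Mengerian Matroid Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a matroid with a distinguished element $\ell$. Chen, Ding, and Zang proved that the $\ell$-port of $M$ is box-Mengerian exactly when $M$ has no $U_{2,4}$- or $F_7^*$-minor using $\ell$ and no $F_7^+$-minor using $\ell$ as a series element. We give a short proof of this theorem. It assumes neither Seymour's max-flow min-cut theorem nor the decomposition theorems of Tseng and Truemper and of Gerards and Laurent. A single basis exchange produces the separation that is needed, and a counting argument on integral packings replaces the analysis of fractional flows. Apart from textbook facts, only the rooted forms of Tutte's characterizations of binary and regular matroids are quoted.

**MSC subject classification.** Primary: 90C10, 90C27, 05B35.

**Key words.** Matroid port, binary matroid, regular matroid, box-total dual integrality.

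## 1 Introduction

Let $M$ be a matroid on $E\cup\{\ell\}$, with $\ell\notin E$. Its *$\ell$-port* $\mathcal P_{M,\ell}$ consists of the sets $P\subseteq E$ for which $P\cup\{\ell\}$ is a circuit. Let $A$ be the matrix whose rows are the incidence vectors of these sets. The port is *box-Mengerian* if the system $Ax\ge \mathbf 1$, $x\ge 0$ is box-totally dual integral. This means that, for all $f,g\in\mathbb Q^E$ and $w\in\mathbb Z^E$, the maximum in

$$
\begin{aligned}
&\min\{w^Tx:\ Ax\ge\mathbf 1,\ x\ge0,\ f\le x\le g\}\\
&\quad=\max\{\alpha^T\mathbf 1+\beta^Tf-\gamma^Tg:\ A^T\alpha+\beta-\gamma\le w,\ \alpha,\beta,\gamma\ge0\}
\end{aligned}\tag{1.1}
$$

is attained by an integral solution whenever it is finite.

Matroid terminology follows Oxley [12]. We write $U_{2,4}$ for the four-point line, $F_7$ for the Fano matroid, $F_7^*$ for its dual, and $F_7^+$ for its single-element series extension. A minor *uses* $\ell$ if only elements of $E$ are deleted or contracted. The subject of this paper is the following theorem.

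**Theorem 1.1** (Chen, Ding, and Zang [5]). *The port $\mathcal P_{M,\ell}$ is box-Mengerian if and only if $M$ has none of the following: a $U_{2,4}$-minor using $\ell$, an $F_7^*$-minor using $\ell$, or an $F_7^+$-minor using $\ell$ as a series element.*

Two earlier results are closely related. Seymour [14] showed that the first two minors are the obstructions to total dual integrality; see also Guenin [9]. Gerards and Laurent [8] showed that all three are the obstructions to box $\frac1d$-integrality for all $d$.

Three routes to Theorem 1.1 are known to us.

- The proof in [5] starts from a decomposition theorem of Gerards and Laurent [8], which rests on that of Tseng and Truemper [16]. It then perturbs fractional flows across 2-separations.
- Chen, Chen, and Zang [4] gave a simpler proof through the *equitably subpartitionable* (ESP) property of Ding and Zang [7]. To our knowledge, it simplifies the optimization part and still takes the decomposition as given.
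- Chervet, Grappe, and Robert [6] proved a general polyhedral result by which Theorem 1.1 follows from the main theorems of [14] and [8] together.

Our purpose is to prove Theorem 1.1 without any of these results. For $c\in\mathbb Z_+^E$, a *$c$-packing* is a list of members of the port, repetitions allowed, in which each $e\in E$ is used at most $c(e)$ times. Let $\nu(c)$ be the largest size of a $c$-packing; it is finite unless $\ell$ is a loop.

An *equitable $k$-splitting* of an integral vector $c$ is a list of integral vectors $c_1,\dots,c_k$ with sum $c$, any two of which differ by at most one in each coordinate. For each $e$, the numbers $c_1(e),\dots,c_k(e)$ then lie in $\{\lfloor c(e)/k\rfloor,\lceil c(e)/k\rceil\}$ and are determined by $c(e)$ up to order. Call the port *splittable* if, for every $k\ge1$, every $c\in\mathbb Z_+^E$ has an equitable $k$-splitting with

$$\nu(c_1)+\dots+\nu(c_k)\ge\nu(c).\tag{1.2}$$

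**Theorem 1.2.** *If $\ell$ is not a loop of $M$, then the following are equivalent.*

(a) *$\mathcal P_{M,\ell}$ is box-Mengerian;*

(b) *$M$ has none of the three minors listed in Theorem 1.1;*

(c) *$\mathcal P_{M,\ell}$ is splittable.*

If $\ell$ is a loop, then (b) holds, and (a) holds vacuously because the maximum in (1.1) is never finite. Hence Theorem 1.2 gives Theorem 1.1 in full.

The main saving is in Section 3. The separation obtained there is essentially that of [16, 8]. The idea of extending a separation from a minor goes back to Seymour [15] and Tseng and Truemper [16], and Bixby and Rajan [3] shortened the proof of the theorem in [16]. Our contribution is the direct argument of Lemma 3.2, which needs one basis exchange and one calculation with eight vectors.

The other steps adapt known ideas, and all are proved here. Splittability is a $k$-part variant of the ESP property [7, 4]; see [11] for recent work on that property. Allowing $k$ parts makes the passage to (1.1) a matter of averaging. The regular case combines the signed flows of [5] with the decomposition argument of Baum and Trotter [1]. The uncrossing and pairing in Section 5, and the third example in Section 2, come from [5].

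Section 2 proves necessity. Section 3 turns a Fano minor into a separation. Section 4 shows that ports of regular matroids are splittable, and Section 5 carries splittability across the separation. Section 6 completes the proof.

We call $(M,\ell)$ *admissible* if $\ell$ is not a loop and (b) holds. Absolute values, floors, ceilings, and positive parts $x^+$ of vectors are taken coordinatewise. Symmetric difference is denoted by $\triangle$.

## 2 Necessity

**Proof of (a) $\Rightarrow$ (b).** Suppose $M'=M/I\backslash J$ is one of the three minors. Its port consists of the minimal sets $P-I$ with $P\in\mathcal P_{M,\ell}$ and $P\cap J=\emptyset$. So every minimum in (1.1) for $M'$ is also one for $M$: put $f=g=0$ on $I$, $f=g=1$ on $J$, and $w=0$ on $I\cup J$.

If $df$ and $dg$ are integral for a positive integer $d$, then every integral dual solution has value in $\frac1d\mathbb Z$. It therefore suffices to find such bounds for $M'$, and an integral objective, for which the minimum is finite and not in $\frac1d\mathbb Z$. Below, each variable that is not fixed has bounds $0$ and $1$.

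- The port of $U_{2,4}$ is $\{12,13,23\}$. The minimum of $x_1+x_2+x_3$ is $\frac32$. Take $d=1$.

- The port of $F_7^*$ is $\{126,135,234,456\}$. Fix $x_4=x_5=x_6=\frac12$. The constraints say that any two of $x_1,x_2,x_3$ have sum at least $\frac12$, so the minimum of $x_1+x_2+x_3$ is $\frac34$. Take $d=2$.

- The port of $F_7^+$ at a series element is $\{147,257,367,1267,1357,2347,4567\}$. Fix $x_2=x_4=x_6=\frac12$. The constraints become $x_i+x_7\ge\frac12$ for $i=1,3,5$, and $x_1+x_3+x_5+x_7\ge1$. Half their sum gives $x_1+x_3+x_5+2x_7\ge\frac54$, with equality when these four variables equal $\frac14$. Take $d=2$. ∎

## 3 Matroid decomposition

We use the following classical rooted forms of Tutte's excluded-minor theorems.

**Theorem 3.1** (Bixby [2], Seymour [13]). *Let $\ell$ be an element of a connected matroid $M$. If $M$ has no $U_{2,4}$-minor using $\ell$, then $M$ is binary. If in addition $M$ has no $F_7$- or $F_7^*$-minor using $\ell$, then $M$ is regular.*

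For the rest of this section, let $(M,\ell)$ be admissible, where $M$ is binary and has an $F_7$-minor using $\ell$. Regard the elements of $M$ as labelled vectors over $GF(2)$. Write $s(X)$ for the sum and $\langle X\rangle$ for the linear span of a set $X$ of elements.

Put $N=M/\ell$. The *cycles* of $N$, that is, its disjoint unions of circuits, are the sets $C\subseteq E$ with $s(C)\in\{0,\ell\}$. A cycle is *odd* if $s(C)=\ell$ and *even* otherwise.

### 3.1 Frames and chains

Let $I$ be an independent set of $N$ such that $N/I$ has rank two and its nonloops form three parallel classes $S_1,S_2,S_3$. Since $I$ is independent, $C\mapsto C-I$ is a bijection from the cycles of $N$ to those of $N/I$, and it preserves symmetric differences. Call a cycle $C$ of $N$

- *short of type $0$* if $C-I$ is a single element, necessarily a loop of $N/I$;
- *short of type $k$*, for $k=1,2,3$, if $C-I$ consists of two elements of $S_k$.

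Short cycles of different types can meet only in $I$. We call $I$ a *frame* if there is an odd short cycle of each of the types $1,2,3$.

A frame exists. Indeed, write the Fano minor as $M/I\backslash J$, with $I$ independent in $M$ and $M/I$ of rank three. Then $I$ is independent in $N$, and the three Fano lines through $\ell$ give the three odd short cycles.

**Lemma 3.1.** *Let $I$ be a frame. If $e\in I$ lies in a short cycle of type $k\ne0$, then it lies in an odd short cycle of type $k$.*

**Proof.** For distinct $a,b\in S_k$, let $C_{ab}$ be the cycle with $C_{ab}-I=\{a,b\}$, and put $C_{aa}=\emptyset$. Then $C_{bc}=C_{ab}\triangle C_{ac}$ for all $a,b,c\in S_k$. Suppose $e\in C_{ab}$ and $C_{ab}$ is even. Some $C_{ac}$ is odd, since otherwise all short cycles of type $k$ would be even. Then $C_{bc}$ is odd too, and one of $C_{ac},C_{bc}$ contains $e$. ∎

A *chain* is a sequence $C_0,\dots,C_m$ of short cycles in which consecutive terms intersect and $C_0,C_m$ have different nonzero types. The next lemma is the heart of the proof.

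**Lemma 3.2.** *No frame has a chain.*

**Proof.** Suppose otherwise, and choose a frame $I$ and a chain $C_0,\dots,C_m$ with $m$ minimum over all frames. We may assume that $C_0$ has type $1$ and $C_m$ has type $2$. By minimality, all other terms have type $0$. Choose $e\in C_0\cap C_1$; then $e\in I$. By Lemma 3.1 we may assume that $C_0$ is odd. Write $C_0-I=\{a_1,b_1\}$.

*Case 1: $m=1$.* By Lemma 3.1 we may assume that $C_1$ is odd as well. Write $C_1-I=\{a_2,b_2\}$, and let $\{a_3,b_3\}$ be the part outside $I$ of an odd short cycle of type $3$.

The matroid $M/(I-e)$ has basis $B=\{\ell,e,a_1,a_2\}$. After interchanging $a_3$ and $b_3$ if necessary, we have in this matroid

$$
\begin{aligned}
b_1&=a_1+\ell+e, &\qquad a_3&=a_1+a_2+\lambda e,\\
b_2&=a_2+\ell+e, & b_3&=a_1+a_2+\ell+\mu e,
\end{aligned}
$$

for some $\lambda,\mu\in GF(2)$.

If $\lambda=1$ or $\mu=0$, then three of these four vectors are distinct sums of three members of $B$. Together with $B$ they form the standard representation of $F_7^*$.

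If $\lambda=0$ and $\mu=1$, then each of the four vectors has equal $\ell$- and $e$-coordinates. So $\ell$ and $e$ are in series in the restriction to $B\cup\{b_1,b_2,a_3,b_3\}$. Contracting $e$ from this restriction gives $F_7$, so the restriction is $F_7^+$.

Both outcomes contradict admissibility.

*Case 2: $m\ge2$.* By minimality, $e$ lies in none of $C_2,\dots,C_m$ and in no short cycle of type $2$ or $3$. Hence, in $N/(I-e)$, all elements of $S_2$ are represented by one vector $v_2$, and all elements of $S_3$ by one vector $v_3$. In this matroid $e,v_2,v_3$ form a basis, $a_1+b_1=e$, and $a_1\equiv v_2+v_3$ modulo $e$. Interchanging $a_1$ and $b_1$ if necessary, we get

$$a_1=v_2+v_3+e,\qquad b_1=v_2+v_3.$$

Put $I'=(I-e)\cup\{a_1\}$. Then $I'$ is independent in $N$, and $N/I'$ has rank two, with three parallel classes containing $\{b_1,e\}$, $S_2$, and $S_3$, respectively. Number the classes in this order.

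With respect to $I'$, the odd cycle $C_0$ is short of type $1$. The cycles $C_2,\dots,C_m$ and all the old short cycles of types $2$ and $3$ avoid both $e$ and $a_1$, so they remain short and keep their types. In particular, $I'$ is a frame.

Finally, $C_1-I'=(C_1-I)\cup\{e\}$ is a two-element cycle of $N/I'$ containing the nonloop $e$. So $C_1$ is now short of type $1$. Thus $C_1,\dots,C_m$ is a chain for $I'$, contrary to the choice of $m$. ∎

### 3.2 The separation

**Lemma 3.3.** *Let $(M,\ell)$ be admissible, where $M$ is binary and has an $F_7$-minor using $\ell$. There are a partition $(E_1,E_2)$ of $E$ and a vector $p\notin\{0,\ell\}$ such that*

(i) *$\langle E_1\rangle\cap\langle E_2\rangle=\{0,\ell,p,p+\ell\}$;*

(ii) *for $i\in\{1,2\}$ and $q\in\{p,p+\ell\}$, the matroid formed by $E_i$, $\ell$, and a new element with vector $q$ is, up to the name of the new element, a proper minor of $M$ using $\ell$.*

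**Proof.** Fix a frame $I$. Form the graph whose vertices are the short cycles, two being adjacent when they intersect. Let $E_1$ be the union of all short cycles that can be reached in this graph from one of type $1$, and let $E_2=E-E_1$. Every short cycle lies within $E_1$ or within $E_2$. Those of type $1$ lie in $E_1$, and by Lemma 3.2 those of types $2$ and $3$ lie in $E_2$.

For $k=1,2,3$, choose an odd short cycle $D_k$ of type $k$ and write $D_k-I=\{a_k,b_k\}$. Let $T$ be the cycle with $T-I=\{a_1,a_2,a_3\}$. The sets

$$T\cap E_1\subseteq I\cup\{a_1\},\qquad T\cap E_2\subseteq I\cup\{a_2,a_3\}$$

are nonempty and independent in $N$. So $p=s(T\cap E_1)$ is not in $\{0,\ell\}$, and $s(T\cap E_2)\in\{p,p+\ell\}$. Put $L=\{0,\ell,p,p+\ell\}$.

(i) Since $s(D_1)=s(D_2)=\ell$, both spans contain $L$. Conversely, the cycles of $N/I$ are generated by its loops, its parallel pairs, and $\{a_1,a_2,a_3\}$. So the cycles of $N$ are generated by the short cycles and $T$, and hence $s(C\cap E_1)\in L$ for every cycle $C$. If $X_1\subseteq E_1$ and $X_2\subseteq E_2$ have the same sum, then $X_1\cup X_2$ is a cycle, so that sum lies in $L$.

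(ii) Let $j=3-i$ and $R=T\cap E_j$. Interchanging $a_j$ and $b_j$ replaces $T$ by $T\triangle D_j$, which adds $\ell$ to $s(R)$ and leaves $L$ unchanged. So we may assume that $s(R)=q$.

If $X\subseteq R$ and $s(X)\in L$, then $X$ or $R-X$ is a cycle of $N$. As $R$ is independent, $X=\emptyset$ or $X=R$. By (i), it follows that $\langle R-a_j\rangle\cap\langle E_i\rangle=\{0\}$. The quotient map by $\langle R-a_j\rangle$ is therefore injective on $\langle E_i\rangle$, which contains $\ell$ and $q$, and it identifies $a_j$ with $q$. Thus $M/(R-a_j)\backslash(E_j-R)$ is the required minor. It is proper because $b_j$ has been deleted. ∎

## 4 Regular matroids

We need two standard facts about a totally unimodular matrix $U$. Call a $\{0,\pm1\}$-vector $z$ *primitive* if $Uz=0$ and the support of $z$ is a circuit of the matroid represented by $U$.

**Theorem 4.1.** (i) (Tutte [17]) *Every circuit is the support of a primitive vector. Every integral $x$ with $Ux=0$ is a sum of primitive vectors $z_1,\dots,z_n$ with $|x|=|z_1|+\dots+|z_n|$.*

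(ii) (Hoffman and Kruskal [10]) *For every real $y$ with $Uy=0$ there is an integral $z$ with $Uz=0$ and $\lfloor y\rfloor\le z\le\lceil y\rceil$.*

**Lemma 4.1.** *If $M$ is regular and $\ell$ is not a loop, then $\mathcal P_{M,\ell}$ is splittable.*

**Proof.** Let $U$ be a totally unimodular representation of $M$. For every $c\in\mathbb Z_+^E$,

$$\nu(c)=\max\{x(\ell):\ x\text{ integral},\ Ux=0,\ |x(e)|\le c(e)\text{ for all }e\in E\}.\tag{4.1}$$

Indeed, a $c$-packing gives such an $x$ by adding, for each member $P$, a primitive vector with support $P\cup\{\ell\}$ and value $1$ at $\ell$. Conversely, the primitive summands of $x$ in Theorem 4.1(i) that are nonzero at $\ell$ give a $c$-packing of size $|x(\ell)|$.

Next, every integral $x\in\ker U$ has an equitable $k$-splitting within $\ker U$. This is trivial for $k=1$. For $k\ge2$, apply Theorem 4.1(ii) to $x/k$ to obtain $x_k$. In each coordinate, $x-x_k$ is a sum of $k-1$ numbers equal to the floor or the ceiling of $x/k$. So $(x-x_k)/(k-1)$ lies between $\lfloor x/k\rfloor$ and $\lceil x/k\rceil$, and induction applied to $x-x_k$ supplies $x_1,\dots,x_{k-1}$ within the same bounds.

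Split an optimal $x$ in (4.1) in this way. For each $e\in E$, no two of the numbers $x_j(e)$ have opposite signs. Hence the numbers $|x_j(e)|$ have sum $|x(e)|\le c(e)$ and differ by at most one. Repeatedly add one to a smallest of them until their sum is $c(e)$, and call the results $c_j(e)$. This is an equitable $k$-splitting of $c$, and (4.1) gives $\sum_j\nu(c_j)\ge\sum_jx_j(\ell)=\nu(c)$. ∎

## 5 Packings

In a binary matroid, every member of the port is an odd cycle, that is, a subset of $E$ with sum $\ell$. Conversely, every odd cycle contains a member of the port. We may therefore allow arbitrary odd cycles in packings without changing $\nu$.

**Lemma 5.1.** *In the setting of Lemma 3.3, suppose that the minors in part (ii) have splittable $\ell$-ports. Then $\mathcal P_{M,\ell}$ is splittable.*

**Proof.** Fix $c$ and $k$. Call an odd cycle *crossing* if it meets both $E_1$ and $E_2$. Choose a maximum $c$-packing of odd cycles whose number $t$ of crossing members is minimum.

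For a crossing member $C$, the vector $s(C\cap E_1)=s(C\cap E_2)+\ell$ lies in $\langle E_1\rangle\cap\langle E_2\rangle$. It is neither $\ell$ nor $0$, since otherwise $C$ could be replaced by $C\cap E_1$ or $C\cap E_2$. So it is $p$ or $p+\ell$. If crossing members $C,C'$ gave different values, they could be replaced by the two odd cycles $(C\triangle C')\cap E_1$ and $(C\triangle C')\cap E_2$. Hence we can write $\{p,p+\ell\}=\{q_1,q_2\}$ so that every crossing member $C$ satisfies

$$s(C\cap E_i)+q_i=\ell\qquad(i=1,2).$$

Let $M_i$ be the minor on $E_i\cup\{q_i,\ell\}$, where $q_i$ also names the new element, and let $\nu_i$ be its packing function. Let $c^i$ agree with $c$ on $E_i$, with $c^i(q_i)=t$. The members contained in $E_i$, together with the sets $(C\cap E_i)\cup\{q_i\}$ for crossing members $C$, form a $c^i$-packing in $M_i$. Therefore

$$\nu_1(c^1)+\nu_2(c^2)\ge\nu(c)+t.\tag{5.1}$$

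For $i=1,2$, take an equitable splitting $c^i_1,\dots,c^i_k$ of $c^i$ satisfying (1.2) in $M_i$. Both splittings divide the number $t$ equitably, so after reordering we have $c^1_j(q_1)=c^2_j(q_2)=:t_j$ for all $j$. Let $c_j$ agree with $c^1_j$ on $E_1$ and with $c^2_j$ on $E_2$. Then $c_1,\dots,c_k$ is an equitable splitting of $c$.

Fix $j$. Take a maximum $c^i_j$-packing in each $M_i$, and let $r_i\le t_j$ be the number of its members containing $q_i$. Form $\min\{r_1,r_2\}$ disjoint pairs of such members, one from each side. Replace each pair $X_1\cup\{q_1\}$, $X_2\cup\{q_2\}$ by $X_1\cup X_2$, which is odd because $q_1+q_2=\ell$. Discard the unpaired members containing $q_1$ or $q_2$. The result is a $c_j$-packing in $M$, and the total number of members has dropped by $\max\{r_1,r_2\}\le t_j$. Thus

$$\nu(c_j)\ge\nu_1(c^1_j)+\nu_2(c^2_j)-t_j.$$

Summing over $j$ and using (5.1), we obtain $\sum_j\nu(c_j)\ge\nu_1(c^1)+\nu_2(c^2)-t\ge\nu(c)$. ∎

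## 6 Proving the main result

**Proof of Theorem 1.2.** Section 2 gives (a) $\Rightarrow$ (b).

(b) $\Rightarrow$ (c). We use induction on $|E|$. If $M$ is disconnected, choose $e$ outside the component containing $\ell$. No member of the port contains $e$, so it suffices to apply induction to $M\backslash e$ and split $c(e)$ equitably.

Now let $M$ be connected. If $M$ is regular, apply Lemma 4.1. Otherwise, by Theorem 3.1, $M$ is binary and has an $F_7$-minor using $\ell$. The proper minors in Lemma 3.3(ii) inherit (b) and do not have $\ell$ as a loop. Their ports are splittable by induction, and Lemma 5.1 gives (c).

(c) $\Rightarrow$ (a). Suppose the maximum in (1.1) is finite, and let $(\alpha,\beta,\gamma)$ be a rational optimal solution. By duality the minimization problem is feasible, so $f\le g$. We may therefore subtract $\min\{\beta(e),\gamma(e)\}$ from both $\beta(e)$ and $\gamma(e)$, for each $e$, without losing optimality. With $y=w-\beta+\gamma$, we then have

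$$y\ge A^T\alpha\ge0,\qquad\beta=(w-y)^+,\qquad\gamma=(y-w)^+.$$

Choose a positive integer $k$ for which $k\alpha$ and $ky$ are integral. Then $\nu(ky)\ge k\alpha^T\mathbf 1$. Take an equitable splitting $c_1,\dots,c_k$ of $ky$ satisfying (1.2). Let $\alpha_j$ be the multiplicity vector of a maximum $c_j$-packing of members of the port, and put

$$\beta_j=(w-c_j)^+,\qquad\gamma_j=(c_j-w)^+.$$

Each $(\alpha_j,\beta_j,\gamma_j)$ is integral, and it is feasible because $A^T\alpha_j\le c_j=w-\beta_j+\gamma_j$.

Since $w(e)$ is an integer, the functions $z\mapsto(w(e)-z)^+$ and $z\mapsto(z-w(e))^+$ are affine on the interval $[\lfloor y(e)\rfloor,\lceil y(e)\rceil]$. This interval contains every $c_j(e)$, and these numbers have average $y(e)$. Consequently,

$$\frac1k\sum_j\beta_j=\beta,\qquad\frac1k\sum_j\gamma_j=\gamma,$$

while (1.2) gives $\frac1k\sum_j\alpha_j^T\mathbf 1\ge\alpha^T\mathbf 1$. So the average objective value of the $k$ integral solutions is at least the optimum, and one of them is optimal. ∎
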